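# Compressed sensing with partially corrupted Fourier measurements: polynomial-time recovery up to capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ be prime, let $A$ consist of $m$ rows of the $n\times n$ Fourier matrix, and let $b=Ax+f$, where $x$ is a sparse signal and $f$ a sparse vector of corruptions. The prime uncertainty principle guarantees uniqueness up to $\|x\|_0+\|f\|_0\le m/2$. We show that the problem remains tractable almost up to twice this limit. For each fixed $\varepsilon>0$, all solutions with $\|x\|_0+\|f\|_0\le(1-\varepsilon)m$ can be listed in deterministic polynomial time. This holds for every choice of rows when $m\ge\varepsilon n$, and with high probability for random rows at every $m$. Nothing else is assumed about $x$ or $f$.

As a consequence, an arbitrary $k$-sparse signal with $k\le n/5$ is recovered uniquely from random Fourier measurements, randomly corrupted at any fixed rate below $1/2$, once the expected number of clean measurements is $(1+\varepsilon)k+O(\log n)$. A decoder that is told both supports needs $k$. The measurements must be exact or known to polynomially many bits.

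## 0. Introduction

Compressed sensing (CS) reconstructs a sparse vector $x\in\mathbb C^n$ from $m$ linear measurements. When some measurements are corrupted, the data are

$$b=Ax+f,\qquad \|x\|_0\le k,\quad \|f\|_0\le s. \tag{0.1}$$

Here $A$ is a partial Fourier matrix with entries of modulus one. The usual decoder is

$$\min_{x,f}\ \|x\|_1+\lambda m^{-1/2}\|f\|_1\quad\text{s.t.}\quad Ax+f=b. \tag{0.2}$$

Li [2] and Nguyen and Tran [3] proved that (0.2) tolerates a constant fraction of randomly placed corruptions, under randomness assumptions on $x$. Su [1] asked whether those assumptions can be removed, and proposed taking $n$ prime in order to rule out Dirac combs. The main theorem of [1] asserts that (0.2), with a certain $\lambda<1$, then succeeds from $O(k\log^2n)$ random rows.

That assertion fails. Let $x_j=\max(0,1-|j|/\ell)$ for $|j|<n/2$, so that $k=2\ell-1$ and $\|x\|_1=\ell$. The Fourier transform of $x$ is the Fejér kernel, which is nonnegative and has mean one. Hence $\mathbb E\|Ax\|_1=m$. Whatever $f$ is, the feasible point $(0,b)$ beats $(x,f)$ in (0.2) with probability at least $1-\lambda\sqrt m/\ell$. So the program fails when $k\gg\sqrt m$, whether or not $n$ is prime. A related obstruction appears in [4].

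The question behind [1] survives if the decoder is left free.

**Q(0.1)** *Let $n$ be prime and let $x$ be arbitrary. How large can $k$ and $s$ be, relative to $m$, if $x$ is to be computed from (0.1) in polynomial time?*

There are two natural limits. By Chebotarev's theorem, the solution is unique when $2(k+s)\le m$ [5, 6]. When $k+s=m$, every choice of supports fits the data, and even a list of all solutions is typically exponentially long. We call this second limit *capacity*. This paper shows that capacity can be approached in polynomial time.

To our knowledge, the published polynomial-time guarantees for arbitrary $x$ and $f$ require $m$ of order $ks$. Dragotti and Lu [7] list all solutions when $m=n$ and $ks<n/2$. Kaltofen and Pernet [8] and Kaltofen and Yang [9] give list decoders for specially chosen samples, the latter with about $\frac43ks$ samples. For randomly placed corruptions, Chen and De [10] use about $k^2$ samples, up to logarithms, and also tolerate dense noise. Algebraic list decoding was applied to consecutive uncorrupted Fourier samples in [11], and combinatorial bounds on lists of sparse representations were studied in [12].

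Our proof expands the measurements in digits at the prime $\omega-1$, where $\omega=e^{2\pi i/n}$. This expansion is classical in proofs of Chebotarev's theorem [5], and decoding one digit at a time is a form of Hensel lifting. The $N$-th digit of the clean measurements is a polynomial of degree at most $N$ in the frequency. We decode these polynomials with the recent Reed–Solomon list decoders of Brakensiek, Chen, Putterman, Zhang and Zheng [13] and of Jeronimo [14].

When $m\ll n$, this is not enough. It gives only slightly more than $k$ moments of the leading digit of $x$, and exponentially many $k$-sparse vectors over $\mathbb F_n$ can share those moments. The two main new steps overcome this obstacle.

- All digits of $x$ lie on one support. This determines each later digit polynomial up to a polynomial of degree about $k$ and boundedly many parameters, so decoding can continue until $2k$ moments are known.
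- For random rows, and simultaneously for all signals, these parameters are ambiguous only boundedly often. The proof uses an invariance under affine changes of the frequency variable.

The first step is in the spirit of Feng and Rao's computation of unknown syndromes [15] and of interleaved decoding [16]. The second plays the role of a subspace design [17], and its final probability estimate follows the exposure arguments of [18, 19]. We pass from complex to algebraic data by a cyclotomic version of the rounding of Frank and Tardos [20].

Section 1 states the results. Section 2 constructs the decoder and proves theorem 1.1. The supporting results, and the proof of theorem 1.2, are in appendices A–D.

*Notations.* Throughout, $n$ is an odd prime, $\mathbb F=\mathbb Z/n\mathbb Z$, $K=\mathbb Q(\omega)$ and $F=(\omega^{tj})_{t,j\in\mathbb F}$. An element of $K$ is encoded by its rational coordinates in the basis $1,\omega,\dots,\omega^{n-2}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The space of polynomials of degree less than $\kappa$ is $\mathbb F[t]_{<\kappa}$. The $r$-th *moment* of $\xi\in\mathbb F^n$ is $\sum_j\xi_jj^r$, with $0^0=1$.

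## 1. Main results

Let $\Lambda\subseteq\mathbb F$ have $m$ elements, and let $A$ consist of the rows of $F$ indexed by $\Lambda$. A *random* $\Lambda$ is uniform among the sets of size $m$.

**Definition 1.1 (sparse solution).** *Given $\varepsilon\in(0,1)$, a sparse solution for $b\in\mathbb C^m$ is a pair $(x,f)\in\mathbb C^n\times\mathbb C^m$ with*

$$Ax+f=b,\qquad \|x\|_0+\|f\|_0\le(1-\varepsilon)m. \tag{1.1}$$

Our guarantees hold for the *good* sets $\Lambda$ of definition 2.1.1. Goodness does not depend on $b$, $x$ or $f$.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$. Every $\Lambda$ with $m\ge\varepsilon n$ is good. For every $m$, a random $\Lambda$ is good with probability at least $1-2^{-m}/n$. There is a constant $C=C(\varepsilon)$ such that the following hold for all good $\Lambda$.*

*(i) Every $b\in\mathbb C^m$ has at most $n^C$ sparse solutions.*

*(ii) Given $b\in K^m$ of bit length $L$, a deterministic algorithm lists all its sparse solutions exactly, in time $(n+L)^C$.*

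*(iii) Given $\tilde b\in\mathbb Q(i)^m$ of bit length $L$ and an integer $r\ge1$, a deterministic algorithm lists at most $n^C$ pairs in time $(n+L+r)^C$. For every $b\in\mathbb C^m$ with*

$$\|b-\tilde b\|_\infty\le 2^{-10n(n^3+r)} \tag{1.2}$$

*and every sparse solution $(x,f)$ for $b$, some listed pair is within $2^{-r}$ of $(x,f)$ in the maximum norm and has support contained in that of $(x,f)$.*

When the corruptions are randomly placed, as in [1], the list can be reduced to one signal.

**Theorem 1.2.** *Fix $\varepsilon>0$ and $\gamma\in[0,1/2)$. There is a constant $C=C(\varepsilon,\gamma)$ with the following property. Fix a $k$-sparse $x\in\mathbb C^n$ with $k\le n/5$, and any $e\in\mathbb C^n$. Let $\Lambda$ be random. Independently for each $t\in\Lambda$, let $f_t=e_t$ with probability $\gamma$ and $f_t=0$ otherwise. Suppose that*

$$(1-\gamma)m\ge(1+\varepsilon)k+C\log n .$$

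*Given $k$ and the entries of $Ax+f$, each rounded to $Cn(n^3+r)$ binary places, a randomized polynomial-time algorithm returns $\hat x$ with $\|\hat x-x\|_\infty\le2^{-r}$, with probability at least $1-3/n$.*

**Corollary 1.3.** *In prime dimension, minimizing $\|x\|_0+\|f\|_0$ subject to $Fx+f=b$ has a polynomial-time approximation scheme on all inputs $b\in K^n$. The exact minimum is found whenever it is at most $(1-\varepsilon)n$.*

**Proof:** Apply theorem 1.1(ii) with $m=n$. If the list is nonempty, it contains a minimizer. Otherwise the minimum exceeds $(1-\varepsilon)n$, and $(0,b)$ is within a factor $1/(1-\varepsilon)$ of it. ∎

**Remark:**

- The constant $1$ in (1.1) is optimal, since a generic $b$ has $\binom{n+m}{m}$ solutions with exactly $m$ nonzero entries.
- The coefficient of $k$ in theorem 1.2 is optimal, since $k$ clean measurements are needed even when both supports are known. The bound on $\gamma$ is also optimal: at $\gamma=1/2$, the choices $(x,e)=(x,F(x'-x))$ and $(x',F(x-x'))$ give identically distributed data.
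- The exponent of the running time grows as $\varepsilon\to0$, and only exponentially small dense noise is allowed. We make no claim of robustness to ordinary noise.

## 2. Proof roadmap of theorem 1.1

Section 2.1 fixes the parameters and defines good sets. Section 2.2 turns the measurements into a sequence of polynomials over $\mathbb F$, and section 2.3 shows how each polynomial is constrained by the earlier ones. Section 2.4 uses this to list the possible leading digits of $x$. Section 2.5 recovers both supports by iterating over the digits.

### 2.1 Parameters and good sets

Define the following constants, which depend only on $\varepsilon$:

$$a=\lceil6/\varepsilon\rceil,\quad J=4a^2+1,\quad m_0=4a(aJ+J+2),\quad c=\min\{\varepsilon,\ 1/m_0,\ (4J8^a)^{-2}\}.$$

If $m<m_0$, we call every $\Lambda$ good. In that case all pairs of supports can be tried in polynomial time, and each gives at most one solution by lemma A.1.

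Assume now that $m\ge m_0$. Put $g=\lfloor\varepsilon m/5\rfloor$, so that $g\ge m/a\ge 2J$. We call $m\ge cn$ the *dense case* and $m<cn$ the *sparse case*.

In the sparse case $2m<n$. For $w\in\mathbb F^{2m}$ and $0\le N<2m$, define

$$E_Nw(t)=\sum_{l=0}^Nw_l\frac{t^{N-l}}{(N-l)!}. \tag{2.1.1}$$

**Definition 2.1.1 (good set).** *In the dense case every $\Lambda$ is good. In the sparse case, $\Lambda$ is good if the following holds for every $\kappa\ge1$, every $Z\subseteq\Lambda$ of size $\kappa+2g$, and every subspace $W\subseteq\mathbb F^{2m}$ of dimension at most $a$. There are fewer than $J$ indices $N<2m$ for which $E_NW+\mathbb F[t]_{<\kappa}$ contains a nonzero polynomial vanishing on $Z$.*

Appendix B proves that random sets are good.

The solution with $x=0$ can be checked directly. We treat each value $1\le k\le(1-\varepsilon)m$ of $\|x\|_0$ separately, and put

$$\kappa=k+2g.$$

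By (1.1), the set $G=\Lambda\setminus\operatorname{supp}f$ of clean frequencies satisfies

$$|G|\ge k+\varepsilon m\ge\kappa+3g. \tag{2.1.2}$$

We use the following search principle twice.

**Lemma 2.1.2 (few deviations).** *Suppose that a procedure has at most $H$ steps. At each step it computes at most $M$ options and marks one as the default. Call any other choice a deviation. All runs with at most $u$ deviations can be enumerated using $(HM+1)^u$ executions.*

**Proof:** A run is determined by the steps at which it deviates and the options chosen there. ∎

Ties for the default are broken by a fixed rule. A run that has no option at some step is abandoned.

### 2.2 The digits of a Fourier measurement

Let $\rho=\omega-1$. Let $\mathcal O\subset K$ consist of the elements whose coordinates have denominators prime to $n$. This is a discrete valuation ring with uniformizer $\rho$ and residue field $\mathbb F$. Write $v$ for the valuation, with $v(\rho)=1$.

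Modulo $n$, the minimal polynomial of $\omega$ is $(X-1)^{n-1}$. Hence there is an isomorphism

$$\mathcal O/n\mathcal O\cong\mathbb F[\theta]/(\theta^{n-1}),\qquad \omega\mapsto\exp\theta=\sum_{r=0}^{n-2}\frac{\theta^r}{r!}.$$

It sends $\rho$ to $\theta$ times a unit, and $\omega^j$ to $\exp(j\theta)$. For $\alpha\in\mathcal O$ and $N\le n-2$, the *digit* $[\alpha]_N$ is the coefficient of $\theta^N$ in the image of $\alpha$.

For $x\in\mathcal O^n$, define

$$M_{l,r}=\sum_j[x_j]_l\,j^r,\qquad Y_N(t)=\sum_{l=0}^NM_{l,N-l}\frac{t^{N-l}}{(N-l)!}. \tag{2.2.1}$$

Multiplying the expansions of $x_j$ and $\omega^{tj}$ gives

$$[(Fx)_t]_N=Y_N(t)\qquad(t\in\mathbb F,\ N\le n-2). \tag{2.2.2}$$

We call $Y_N$ the $N$-th *digit polynomial* of $x$. Knowing $Y_0,\dots,Y_{N-1}$ is the same as knowing all $M_{l,r}$ with $l+r<N$. In particular, it gives the first $N$ moments of the leading digit $([x_j]_0)_j$.

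We will also use the Vandermonde fact that an $h$-sparse vector in $\mathbb F^n$ is zero if its first $h$ moments vanish.

### 2.3 Predicting the next digit polynomial

The degree of $Y_N$ can exceed the number of measurements. The next lemma shows that its higher coefficients are almost determined in advance.

**Lemma 2.3.1.** *In the sparse case, let $x\in\mathcal O^n$ be $k$-sparse and let $\kappa\le N<2k$. From $Y_0,\dots,Y_{N-1}$ one can compute, in polynomial time, a polynomial $Y_N^*$ and a subspace $W_N\subseteq\mathbb F^{2m}$ such that*

$$Y_N\in Y_N^*+E_NW_N+\mathbb F[t]_{<\kappa},\qquad\dim W_N\le a. \tag{2.3.1}$$

*As $N$ varies, $W_N$ takes at most $a$ values.*

**Proof:** Consider the vectors $u_{l,i}=([x_j]_l\,j^i)_j\in\mathbb F^n$. All are supported on $\operatorname{supp}x$. Let $U_d$ be the span of those with $l+i\le d$, and let $U_{-1}=0$. Then $\dim U_d\le k$.

A *relation of order $d$* is an array $(c_{l,i})_{l+i\le d}$ with $\sum c_{l,i}u_{l,i}=0$. Taking moments, a relation satisfies

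$$\sum_{l+i\le d}c_{l,i}M_{l,i+r}=0\qquad\text{for every }r\ge0. \tag{2.3.2}$$

Conversely, an array satisfying (2.3.2) for $0\le r<k$ is a relation, because $\sum c_{l,i}u_{l,i}$ is $k$-sparse. So all relations of order $d\le N-k$ can be computed from the known moments.

Define

$$W^{(d)}=\Big\{w\in\mathbb F^{d+1}:\ \sum_{l=0}^dc_{l,d-l}w_l=0\ \text{ for every relation of order }d\Big\}.$$

The vectors $(c_{l,d-l})_l$ that occur here form the kernel of the surjection $\mathbb F^{d+1}\to U_d/U_{d-1}$ sending the $l$-th basis vector to $u_{l,d-l}$. Therefore

$$\dim W^{(d)}=\dim U_d-\dim U_{d-1},\qquad\sum_d\dim W^{(d)}\le k.$$

Let $h=\lfloor(N-k)/g\rfloor$, so that $2\le h<k/g\le a$. Among the $g$ integers $d\in[(h-1)g,hg)$, take the first with $\dim W^{(d)}\le a$. One exists because $k/g\le a$. It depends only on $x$ and $h$, and it satisfies $d\le N-k$ and $N-d<\kappa$.

Now use (2.3.2) with $r=N-d$. The terms with $l+i<d$ are known. The remaining terms give a linear system for $(M_{l,N-l})_{l\le d}$, whose homogeneous solution space is $W^{(d)}$. Compute one solution $w^*$, pad all vectors with zeros, and put $Y_N^*=E_Nw^*$ and $W_N=W^{(d)}$.

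The terms of (2.2.1) with $l>d$ have degree less than $\kappa$. This proves (2.3.1). ∎

### 2.4 Listing the leading digit

A *proposal* is a tuple $(\xi,Y_0,\dots,Y_{\kappa-1})$ with the following properties. The vector $\xi\in\mathbb F^n$ is $k$-sparse, each $Y_N$ has degree at most $N$, and its coefficient of $t^N$ is $\sum_j\xi_jj^N/N!$. The *true proposal* of a $k$-sparse $x\in\mathcal O^n$ consists of its leading digit and its first $\kappa$ digit polynomials.

Given $y\in K^m$, say that a polynomial $Y$ *matches digit $N$ at $t$* if $y_t\in\mathcal O$ and $Y(t)=[y_t]_N$.

**Theorem 2.4.1.** *Let $\Lambda$ be good and let $y\in K^m$. One can compute in polynomial time a list of proposals that contains the true proposal of every $k$-sparse $x\in\mathcal O^n$ for which $Ax$ and $y$ agree in at least $\kappa+3g$ coordinates.*

**Proof:** Put $N_*=\kappa$ in the dense case and $N_*=\max(\kappa,2k)$ in the sparse case. In both cases $N_*\le n-1$. We choose $Y_0,\dots,Y_{N_*-1}$ successively, starting from $G_0=\Lambda$. Step $N$ is as follows.

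1. If $N<\kappa$, let $\mathcal A_N=\mathbb F[t]_{<\kappa}$. Otherwise apply the procedure of lemma 2.3.1 to the polynomials chosen so far, and let $\mathcal A_N$ be the affine space in (2.3.1). Abandon the run if the procedure fails.
2. The options are the $Y\in\mathcal A_N$ of degree at most $N$ that match digit $N$ at $\kappa+g$ or more points of $\Lambda$.
3. The default is an option that matches at the largest number of points of $G_N$.
4. Choose an option $Y_N$. Let $G_{N+1}$ be the set of points of $G_N$ where it matches.

To compute the options, try the at most $n^a$ cosets of $\mathbb F[t]_{<\kappa}$ in $\mathcal A_N$. For each coset, subtract a representative from the received digits and apply lemma A.2 with length $m$ and gap $1/a$. At points with $y_t\notin\mathcal O$, give the decoder an arbitrary symbol. Then discard the outputs that are not options.

Fix $x$ as in the statement, and let $G$ be the set where $Ax$ and $y$ agree. By (2.2.2) and lemma 2.3.1, some run chooses the digit polynomials of $x$ at every step. On that run $G\subseteq G_N$ for all $N$. We claim that it has at most $2aJ$ deviations.

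There are at most $mJ/g\le aJ$ steps with $|G_N\setminus G_{N+1}|>g/J$. Consider a deviation at any other step. The default $Y'$ also loses at most $g/J$ points of $G_N$. Hence $Y'-Y_N$ is a nonzero polynomial that vanishes at all but at most $g/J$ points of $G$.

This is impossible for $N<\kappa$, since the degree is less than $\kappa$. For $N\ge\kappa$, the difference lies in $E_NW_N+\mathbb F[t]_{<\kappa}$. If $J$ such steps had the same $W_N$, their differences would have at least $|G|-g\ge\kappa+2g$ common zeros in $\Lambda$, contradicting goodness. Since $W_N$ takes at most $a$ values, there are at most $aJ$ such steps. This proves the claim.

By lemma 2.1.2 we obtain polynomially many sequences, among them the correct one. Each sequence prescribes the first $N_*$ moments of $\xi$. Compute any $\xi_0\in\mathbb F^n$ with these moments.

The vectors whose first $N_*$ moments vanish are exactly the evaluations on $\mathbb F$ of the polynomials of degree less than $n-N_*$. Indeed, $\sum_jj^r=0$ for $0\le r\le n-2$, and the two spaces have the same dimension. So $\xi_0-\xi$ is such a polynomial, and it agrees with $\xi_0$ in at least $n-k$ places.

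In the sparse case $N_*\ge2k$, and ordinary unique decoding of Reed–Solomon codes finds it. In the dense case $n-k=(n-N_*)+2g$ and $2g\ge cn/a$, so lemma A.2 applies with length $n$ and gap $c/a$. Output all resulting tuples that are proposals. ∎

### 2.5 Recovering the supports

**Theorem 2.5.1.** *If $\Lambda$ is good, all sparse solutions for $b\in K^m$ can be computed in polynomial time.*

**Proof:** Clear denominators, so that $b\in\mathbb Z[\omega]^m$. Let $\beta\ge1$ bound the moduli of all conjugates of its entries.

Fix a sparse solution $(x,f)$ with $\|x\|_0=k$ and clean set $G$. Let $\Delta$ be the minor of $F$ on the columns $\operatorname{supp}x$ and any $k$ rows in $G$. It is nonzero by lemma A.1. By Cramer's rule, $\Delta$, $\Delta x_j$ and $\Delta f_t$ lie in $\mathbb Z[\omega]$, and their conjugates have modulus at most $(k+1)!\beta\le n^n\beta$.

For nonzero $\alpha\in\mathbb Z[\omega]$, the integer $n^{v(\alpha)}$ divides the norm of $\alpha$. So every nonzero entry of $x$ or $f$ has valuation in $[-V,V]$, where $V=\lceil n\log_n(n^n\beta)\rceil$. After multiplying $b$ by $\rho^V$, we may assume that these valuations lie in $[0,2V]$.

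The *error set* of a proposal, relative to $y$, is the set of $t\in\Lambda$ at which some $Y_N$ with $N<\kappa$ fails to match digit $N$. Start with $y=b$ and $S=T=\emptyset$. For $h=0,\dots,2V$, do the following.

1. The options are the proposals that theorem 2.4.1 gives for $y$.
2. The *cost* of a proposal with vector $\xi$ and error set $D$ is $|\operatorname{supp}\xi\setminus S|+|D\setminus T|$. The default has least cost.
3. Choose an option. Add $\operatorname{supp}\xi$ to $S$ and $D$ to $T$.
4. Lift $\xi$ to $\tilde\xi\in\{0,\dots,n-1\}^n$, and replace $y$ by $(y-A\tilde\xi)/\rho$.

All numbers keep polynomial bit length.

Put $x^{(0)}=x$ and $x^{(h+1)}=(x^{(h)}-\tilde\xi)/\rho$, where $\xi$ is the leading digit of $x^{(h)}$. Then $x^{(h)}\in\mathcal O^n$ and $\operatorname{supp}x^{(h)}\subseteq\operatorname{supp}x$. By (2.1.2), theorem 2.4.1 and induction, some run has

$$y=Ax^{(h)}+\rho^{-h}f$$

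at each step $h$ and chooses the true proposal of $x^{(h)}$. The error set of this proposal is $\{t:v(f_t)<h+\kappa\}$. An index $j\in\operatorname{supp}x$ enters $S$ at step $v(x_j)$. Thus $S\subseteq\operatorname{supp}x$ and $T\subseteq\operatorname{supp}f$ throughout the run, with equality at the end.

The costs on this run sum to at most $m$. So at most $m/g\le a$ steps have cost greater than $g$. We show that the run does not deviate at any other step.

At such a step, the default $(\xi',Y_0',\dots,Y'_{\kappa-1})$ also has cost at most $g$. Its error set therefore contains at most $g$ points of $G$. Each $Y'_N$ agrees with the true $Y_N$ at $\kappa+2g$ or more points, so $Y'_N=Y_N$. It follows that the first $\kappa$ moments of $\xi'-\xi$ vanish. This vector has at most $g$ nonzero entries outside $\operatorname{supp}x$, hence at most $k+g\le\kappa$ in total. So $\xi'=\xi$, and the default is the true proposal.

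Enumerate the runs with at most $a$ deviations by lemma 2.1.2. For each final pair with $|S|+|T|\le(1-\varepsilon)m$, solve $Ax+f=b$ on these supports, and undo the scaling of $b$. The solution is unique if it exists, by lemma A.1. Every sparse solution is found in this way. ∎

**Proof of theorem 1.1:** The claims about good sets follow from $c\le\varepsilon$ and theorem B.1. Part (ii) is theorem 2.5.1, or exhaustive search when $m<m_0$.

For (i), use the spaces $X(S,T)$ of lemma A.1. The sparse solutions for $b$ correspond bijectively to the inclusion-minimal pairs $(S,T)$ with $b\in X(S,T)$ and $|S|+|T|\le(1-\varepsilon)m$.

Let $U$ be the intersection of all the $X(S,T)$ that contain $b$. It is cut out by at most $m$ of the forms in lemma A.1(c). By Cramer's rule, it has a basis in $\mathbb Z[\omega]^m$ of bit length polynomial in $n$.

At most $4^n$ spaces $X(S,T)$ fail to contain $U$. Each contains at most a fraction $1/(4^n+1)$ of the combinations of this basis with coefficients in $\{0,\dots,4^n\}$. Some combination $b'$ therefore avoids them all. It lies in exactly the same spaces as $b$, so it has the same number of sparse solutions. Its bit length is polynomial in $n$, and (ii) gives the bound.

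For (iii), apply (i) and (ii) to the vector given by theorem C.1. ∎

**Remark:** For solutions with $2\|x\|_0+\|f\|_0\le(1-\varepsilon)m$, the conclusions hold for every $\Lambda$ of every size. Take $N_*=\kappa=2k+2g$ in the proofs above. Then (2.1.2) still holds, and neither lemma 2.3.1 nor goodness is used. We do not know whether the full range (1.1) holds for every $\Lambda$ when $m=o(n)$.

## Appendix A. Preliminary lemmas

Put $\Gamma=n^{n^2}$.

**Lemma A.1.** *Let $S\subseteq\mathbb F$ and $T\subseteq\Lambda$ satisfy $|S|+|T|\le m$. Let $X(S,T)$ be the complex span of the columns of $[A,I]$ indexed by $S$ and $T$.*

*(a) These columns are linearly independent.*

*(b) If $u\in\mathbb C^n$ and $Z\subseteq\mathbb F$ is nonempty with $|Z|\ge\|u\|_0$, then $\|u\|_\infty\le\Gamma\max_{t\in Z}|(Fu)_t|$.*

*(c) $X(S,T)$ is the common kernel of linear forms over $\mathbb Z[\omega]$ whose coefficient vectors have $\ell_1$ norm at most $n^n$ under every embedding of $K$.*

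**Proof:** Chebotarev's theorem [5] states that every square submatrix of $F$ is invertible. This gives (a).

A minor of order $h$ is a nonzero algebraic integer whose conjugates have modulus at most $h!$. Its modulus is therefore at least $(h!)^{-(n-2)}$. Cramer's rule gives (b), with constant $(h!)^{n-1}\le\Gamma$.

For (c), choose $Z\subseteq\Lambda\setminus T$ with $|Z|=|S|$. For each $t\in\Lambda\setminus(T\cup Z)$, take the form
$$y\mapsto\det\big[F(Z\cup\{t\},S),\ y(Z\cup\{t\})\big].$$
These forms cut out $X(S,T)$, and their $\ell_1$ norms are at most $(|S|+1)!\le n^n$. ∎

**Lemma A.2 (Reed–Solomon list decoding; [14, theorem 1.1], see also [13]).** *Fix $\eta\in(0,1)$. Given a prime $n$, a set $D\subseteq\mathbb F_n$, a function $y:D\to\mathbb F_n$ and an integer $\kappa\ge1$, a deterministic algorithm lists all polynomials of degree less than $\kappa$ that agree with $y$ at $\kappa+\eta|D|$ or more points. Its running time is $n^{O_\eta(1)}$.*

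We call $|D|$ the length and $\eta$ the gap. The cited theorem assumes that $|D|$ is sufficiently large. Bounded lengths are handled by interpolation on all subsets.

**Lemma A.3 ([21]).** *Given a rational basis of a full-rank lattice in $\mathbb R^d$ with determinant $\Delta$, one can find in polynomial time a nonzero lattice vector of length at most $2^{(d-1)/4}\Delta^{1/d}$.*

## Appendix B. Random sets are good

Assume the sparse case. Fix the following data: an integer $\kappa\ge1$ with $\kappa+2g\le m$, distinct indices $N_1,\dots,N_J<2m$, and coefficients $\alpha_{iu}\in\mathbb F$ for $i\le J$ and $u\le a$. Let $\mathcal V$ be the space of all tuples $P=(P_1,\dots,P_J)$ of the form

$$P_i=E_{N_i}\Big(\sum_{u=1}^a\alpha_{iu}w^{(u)}\Big)+L_i,\qquad w^{(u)}\in\mathbb F^{2m},\quad L_i\in\mathbb F[t]_{<\kappa}. \tag{B.1}$$

Its dimension is at most $J\kappa+2am$.

Let $z_1,\dots,z_m,\mu,\nu$ be independent indeterminates, and extend scalars to $\mathbb L=\mathbb F(z_1,\dots,z_m,\mu,\nu)$. Let $\mathcal V_j\subseteq\mathcal V\otimes\mathbb L$ consist of the tuples that vanish at $z_1,\dots,z_j$.

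**Lemma B.1.** *There are $j\le\kappa+g$ and $i_0\le J$ such that $P_{i_0}=0$ for every $P\in\mathcal V_j$.*

**Proof:** Let $\mathcal E_j$ be the $\mathbb L(t)$-span of $\mathcal V_j$ in $\mathbb L(t)^J$, and let $r_j$ be its dimension. These spaces decrease with $j$.

The space $\mathcal V_j$ has a basis defined over $\mathbb F(z_1,\dots,z_j)$. Substituting the new indeterminate $z_{j+1}$ for $t$ preserves the rank of this basis. Hence

$$\dim\mathcal V_j-\dim\mathcal V_{j+1}=r_j.$$

For $j<\kappa$ we have $r_j=J$, because $\prod_{h\le j}(t-z_h)$ can be placed in any single coordinate. So $\dim\mathcal V_\kappa\le2am$, and

$$r_{\kappa+\lfloor g/2\rfloor}\le\frac{2am}{g/2}\le4a^2<J.$$

Since $g\ge2J$, there is a $j$ with $\kappa\le j<\kappa+g$ and $r_j=r_{j+1}<J$. Thus $\mathcal E_j=\mathcal E_{j+1}$. Let $R$ be the reduced row echelon basis of this space, with each row indexed by its pivot column.

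As the echelon basis of $\mathcal E_{j+1}$, the matrix $R$ is symmetric in $z_1,\dots,z_{j+1}$. As the echelon basis of $\mathcal E_j$, it has entries in $\mathbb F(z_1,\dots,z_j,t)$. It therefore involves none of the $z$'s, and $R=R(t)$ has entries in $\mathbb F(t)$.

Now consider the map

$$\Phi:\ (P_i(t))_i\mapsto\big(\mu^{-N_i}P_i(\mu t+\nu)\big)_i .$$

Write $w(\theta)=\sum_lw_l\theta^l$ and work modulo $\theta^{2m}$. Then $E_Nw$ is the coefficient of $\theta^N$ in $w(\theta)\exp(t\theta)$. Consequently

$$\mu^{-N}(E_Nw)(\mu t+\nu)=E_Nw'(t),\qquad w'(\theta)=w(\theta/\mu)\exp(\nu\theta/\mu).$$

The map $w\mapsto w'$ is linear and does not depend on $N$. So $\Phi$ maps $\mathcal V\otimes\mathbb L$ into itself, and it is bijective because it is injective. It carries the tuples vanishing at $\mu z_1+\nu,\dots,\mu z_j+\nu$ onto $\mathcal V_j$.

The former tuples also span the row space of $R(t)$, because the field automorphism $z_h\mapsto\mu z_h+\nu$ fixes $R$. Therefore $R(\mu t+\nu)\operatorname{diag}(\mu^{-N_i})$ and $R(t)$ have the same row space. By uniqueness of the echelon basis,

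$$\mu^{N_i-N_{i'}}R_{ii'}(\mu t+\nu)=R_{ii'}(t).$$

The quantities $t$, $\mu$ and $\mu t+\nu$ are algebraically independent, and the $N_i$ are distinct. Hence $R_{ii'}=0$ whenever $i\ne i'$. So $\mathcal E_j$ is spanned by $r_j<J$ coordinate vectors. Let $i_0$ be a missing coordinate. ∎

**Theorem B.1.** *A random $\Lambda$ is good with probability at least $1-2^{-m}/n$.*

**Proof:** Only the sparse case with $m\ge m_0$ needs proof. If $\Lambda$ is not good, choose $a$ vectors spanning the offending space $W$. Then, for some choice of the data in (B.1), a tuple $P\in\mathcal V$ has all coordinates nonzero and vanishes on a set $Z\subseteq\Lambda$ of size $\kappa+2g$. There are at most $n^{1+J+aJ}$ choices of data. Fix one, and take $j$ and $i_0$ from lemma B.1.

Write the map of evaluation at $z_1,\dots,z_j$ in an $\mathbb F$-basis of $\mathcal V$. Let $\Delta(z_1,\dots,z_j)$ be a nonzero minor of largest order. It has degree at most $2mJ$ in each variable.

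Suppose that $\zeta\in\mathbb F^j$ and $\Delta(\zeta)\ne0$. Then the kernel of evaluation at $\zeta$ has dimension $\dim\mathcal V_j$. On the subspace $\{P\in\mathcal V:P_{i_0}=0\}$, generic evaluation already has a kernel of this dimension, by lemma B.1. Specialization cannot decrease the dimension of a kernel. So every tuple vanishing at $\zeta$ has $P_{i_0}=0$. In the bad event, therefore, $\Delta$ vanishes on all of $Z^j$.

Order $\Lambda$ at random and fix the positions occupied by $Z$. There are at most $2^m$ choices. Reveal the points in these positions one at a time. Substitute each for the next free variable of $\Delta$, unless this makes the polynomial identically zero, in which case skip the point. Stop when no variable is free.

At any moment, at most $2mJ$ values cause a skip. Its conditional probability is thus at most $2mJ/(n-m)\le4Jm/n$. If $\Delta$ vanishes on $Z^j$, more than $g$ points are skipped, since $j\le\kappa+g$. This has probability at most $2^m(4Jm/n)^g$.

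Using $g\ge m/a$ and $4J\sqrt{m/n}\le8^{-a}$, the total failure probability is at most

$$n^{1+J+aJ}\,4^m(4Jm/n)^{m/a}\le n^{1+J+aJ}\,2^{-m}(m/n)^{m/(2a)}.$$

The function $m\log(n/m)$ is increasing for $m\le n/3$, and $n\ge m/c\ge m_0^2$. Hence $m\log(n/m)\ge\frac12m_0\log n$. The last factor is therefore at most $n^{-m_0/(4a)}=n^{-(aJ+J+2)}$. ∎

## Appendix C. Rounding complex measurements

**Theorem C.1.** *From $\tilde b\in\mathbb Q(i)^m$ and $r\ge1$, one can compute in polynomial time a vector $b'\in K^m$ with the following property. If $(x,f)$ is a sparse solution for some $b$ satisfying (1.2), then $b'$ has a sparse solution within $2^{-r}$ of $(x,f)$ whose support is contained in that of $(x,f)$.*

**Proof:** Put $\delta=2^{-r-3n^3}$, $Q=\delta^{-2m}n^{nm}$ and $H=2^{n^2}$. Then (1.2) implies $\|b-\tilde b\|_\infty\le\delta/Q$.

Let $\sigma_h$ be the embedding $\omega\mapsto\omega^h$. Map each $(q,z)\in\mathbb Z\times\mathbb Z[\omega]^m$ to

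$$\Big(q/Q,\ \ (z-q\tilde b)/\delta,\ \ (\sigma_hz)_{2\le h\le(n-1)/2}\Big).$$

The image is a full-rank lattice in real dimension $1+m(n-1)$. By Hadamard's inequality, $\mathbb Z[\omega]$ has covolume at most $n^n$ under $(\sigma_h)_{1\le h\le(n-1)/2}$. So our lattice has determinant at most one.

Its basis matrix and the inverse matrix have norms at most $2^{\operatorname{poly}(n,L,r)}$. A rational approximation with polynomially many bits therefore changes every length by a factor in $[1/2,3/2]$. Applying lemma A.3 to this approximation gives $(q,z)\ne0$ with

$$|q|\le HQ,\qquad\|z-q\tilde b\|_\infty\le H\delta,\qquad\|\sigma_hz\|_\infty\le H\quad(h\not\equiv\pm1).$$

If $q=0$, each $z_t$ has norm at most $H^{n-1}\delta^2<1$, which forces $z=0$. So $q\ne0$. Put $b'=z/q$.

Let $S$ and $T$ be the supports of $x$ and $f$, and let $\varphi$ be one of the forms in lemma A.1(c). We have $\varphi(b)=0$ and $\|z-qb\|_\infty\le2H\delta$. Thus the algebraic integer $\varphi(z)$ has norm at most

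$$(2n^nH)^{n-1}\delta^2<1.$$

It is therefore zero. Hence $b'=Ax'+f'$, with $x'$ supported on $S$ and $f'$ supported on $T$.

Finally, $\|b'-b\|_\infty\le2H\delta$. Lemma A.1(b), applied on $\Lambda\setminus T$, gives $\|x'-x\|_\infty\le2\Gamma H\delta$. It follows that $\|f'-f\|_\infty\le2(n\Gamma+1)H\delta$. Both bounds are at most $2^{-r}$. ∎

## Appendix D. Proof of theorem 1.2

We list-decode most of the measurements and use a few others to select the signal. We may assume that $\varepsilon\le1/10$. For large constants $C_1$ and $C_2$, put

$$m_1=\left\lceil\frac{(1+\varepsilon)k+C_1\log n}{1-\gamma}\right\rceil,\qquad m_2=\lceil C_2\log n\rceil.$$

If $C$ is large enough, the hypotheses give $m_1+m_2\le m$. They also give $C\log n\le n$, and hence $m_1\le n/2$. Choose disjoint random subsets $\Lambda_1,\Lambda_2\subseteq\Lambda$ of sizes $m_1$ and $m_2$.

By Chernoff's bound, with probability at least $1-1/n$ the number of clean points in $\Lambda_1$ is at least

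$$\frac{(1-\gamma)m_1}{1+\varepsilon/2}\ge k+\frac{\varepsilon m_1}{5}.$$

With probability at least $1-1/n$, the set $\Lambda_1$ is good for the parameter $\varepsilon/5$. Assume both events.

Apply theorem 1.1(iii) to the rounded data $\tilde b$ on $\Lambda_1$, with accuracy parameter $r'=r+2n^3$. Keep the $k$-sparse signals that it returns. This list $\mathcal L$ has size $n^{O_\varepsilon(1)}$ and contains a vector $x^*$ with $\|x^*-x\|_\infty\le2^{-r'}$.

Call $u,u'\in\mathcal L$ *rivals* if $\|u-u'\|_\infty>2^{-r-1}$. Put $\tau=2^{-r-1}/\Gamma$, and say that $t$ *separates* them if $|(F(u-u'))_t|>\tau$. By lemma A.1(b), all but at most $2k$ frequencies separate any two rivals.

Say that $u$ *beats* $u'$ if $(Fu)_t$ is strictly closer to $\tilde b_t$ than $(Fu')_t$ is, for more than half of the separating $t\in\Lambda_2$. These comparisons involve numbers of polynomial bit length in $\mathbb Q(i,\omega)$, and can be made in polynomial time. Output any member of $\mathcal L$ that beats all its rivals.

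At every clean frequency, $|(Fx^*)_t-\tilde b_t|\le(n+1)2^{-r'}<\tau/2$. So $x^*$ is closer than its rival at every clean separating frequency.

Condition on $\Lambda_1$ and its data, which fixes $\mathcal L$. For each rival of $x^*$, at least $n-m_1-2k\ge n/10$ frequencies outside $\Lambda_1$ are separating. The set $\Lambda_2$ is a uniform subset of the complement of $\Lambda_1$, and its points are selected for corruption independently with probability $\gamma<1/2$. By Hoeffding's inequality, $\Lambda_2$ contains at least $m_2/20$ separating points and most of its separating points are clean, except with probability $2e^{-c_\gamma m_2}$ for some $c_\gamma>0$.

For large $C_2$, a union bound shows that $x^*$ beats all its rivals with probability at least $1-1/n$. In that case an output exists, and it is not a rival of $x^*$. It is therefore within $2^{-r-1}+2^{-r'}\le2^{-r}$ of $x$. ∎

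## References

[1] D. Su, "Compressed sensing with partially corrupted Fourier measurements," arXiv preprint, July 2016.

[2] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[3] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] A. S. Bandeira, M. E. Lewis and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," arXiv:1504.01014.

[5] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[6] E. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] P. L. Dragotti and Y. M. Lu, "On sparse representation in Fourier and local bases," arXiv:1310.6011.

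[8] E. L. Kaltofen and C. Pernet, "Sparse polynomial interpolation codes and their decoding beyond half the minimal distance," arXiv:1403.3594.

[9] E. L. Kaltofen and Z.-H. Yang, "Sparse interpolation with errors in Chebyshev basis beyond redundant-block decoding," arXiv:1912.05719.

[10] X. Chen and A. De, "Reconstruction under outliers for Fourier-sparse functions," arXiv:1907.04274.

[11] F. Parvaresh and B. Hassibi, "Explicit measurements with almost optimal thresholds for compressed sensing," *ICASSP*, 2008.

[12] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo and A. Rudra, "Sparse approximation, list decoding, and uncertainty principles," arXiv:1404.5190.

[13] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005.

[14] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870.

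[15] G.-L. Feng and T. R. N. Rao, "Decoding algebraic-geometric codes up to the designed minimum distance," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] D. Bleichenbacher, A. Kiayias and M. Yung, "Decoding of interleaved Reed Solomon codes over noisy data," *ICALP*, 2003.

[17] V. Guruswami and C. Xing, "List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound," *STOC*, 2013.

[18] Z. Guo and Z. Zhang, "Randomly punctured Reed–Solomon codes achieve the list decoding capacity over polynomial-size alphabets," *FOCS*, 2023.

[19] O. Alrabiah, V. Guruswami and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," *STOC*, 2024.

[20] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[21] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.
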